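# Instance-optimal Stochastic Lipschitz Bandits with Local Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic Lipschitz bandits on $[0,1]^d$ in which playing $x$ reveals the random reward function within distance $h$ of $x$. The case $h=0$ is value-and-gradient feedback, and $h=1$ is the Lipschitz experts problem. For every radius $h$ and horizon $T$, we determine the optimal regret instance by instance, up to logarithmic factors. It is governed by packings of the $r$-optimal actions in a geodesic metric with length element $\sqrt{1+\Delta^h/r}$, where $\Delta^h(z)$ is the smallest gap of an action from which $z$ is visible. One algorithm attains this rate on all instances. For every mean function with a constant-factor margin in its slope and range, the rate is optimal both in a local minimax sense and among algorithms that certify their regret. Consequently, volumes and packing numbers of level sets do not determine the regret: two functions with identical level-set volumes can have polylogarithmic and $T^{7/13}$ rates.

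## 1 Introduction

In continuous optimization, a trial often carries information about nearby actions. A differentiable simulator returns a gradient with its output, and a recorded run can sometimes be replayed with slightly different parameters. Since nearby actions then share the same randomness, their difference can be measured far more accurately than their values. How much this helps depends on the reward landscape, so the question calls for an instance-dependent answer.

We model it as follows. At round $t$, nature draws a Lipschitz function $f_t$ with unknown mean $f$. The learner plays $x_t$ and sees $f_t$ on a window of radius $h$ around $x_t$. With $\Delta=\max f-f$, its regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta(x_t).$$

Potfer and Perchet (2026) ask how regret depends on the geometry of a given $f$. They treat two extremes, a single noisy value and full information, and in both they bound the regret by integrals over the level sets of $\Delta$. We answer their question, with matching bounds, for all feedback from gradients to full information. The answer involves a geometry that is absent at both extremes. To compare two good actions through local differences, the learner must pay for observing the ground between them, so the valleys separating near-optimal actions matter.

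### 1.1 Contributions

We introduce a complexity $\Psi_T(f)$, built from line integrals of the square root of the gap. Theorem 1 gives an algorithm with regret $O(1+\Psi_T(f)\log^4T)$ on every instance, without any assumption on the shape of the level sets.

Theorem 2 gives two lower bounds of order $\Psi_T(f)/\log^2T$. The first holds at $f$ itself, for every certified algorithm. The second holds for every algorithm, on perturbations of $f$ whose complexity is at most a constant times that of $f$. The upper and lower bounds use the same radius $h$. This is essential, because doubling $h$ can change the regret polynomially.

We then show that no function of level-set volumes, or of the orders of their packing numbers, describes the optimal regret. Worst-case rates for every radius and near-optimality dimension follow as a by-product.

### 1.2 Related work

With one noisy value per round, zooming and hierarchical methods have regret $\tilde O(T^{(d_z+1)/(d_z+2)})$ (Kleinberg et al., 2019; Bubeck et al., 2011). Finer bounds are due to Shekhar and Javidi (2022) and Potfer and Perchet (2026). Our two notions of optimality adapt the local minimax viewpoint of Wang et al. (2018) and the certificates of Bachoc et al. (2021), studied under noise by Zhao (2026). All these complexities depend on the sizes of level sets.

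Feedback graphs interpolate between bandits and experts (Mannor and Shamir, 2011). On a grid they give regret $\tilde O(\sqrt{Th^{-d}})$, which ignores the correlation between nearby rewards. Cesa-Bianchi et al. (2017) exploit that correlation by chaining under one-sided feedback. Eldowa et al. (2026) and Eldowa and Gaillard (2026) exploit it to improve worst-case rates with two evaluations per round. Dai et al. (2026) obtain instance-wise results for pricing with two choices, and Shekhar and Javidi (2021) study gradients under a Gaussian process prior. With two freely chosen evaluations, the learner never needs to look into a valley.

Several of our tools are borrowed. Telescoping over nested nets is the idea of chaining and of multilevel Monte Carlo (Heinrich, 2001). The allocation along a path follows classical optimal design (Elfving, 1952). A length element equal to the square root of a potential defines the Agmon metric in the theory of tunnelling (Agmon, 1982). Playing bad actions in order to compare good ones is familiar from partial monitoring (Bartók et al., 2014).

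### 1.3 Setting and preliminaries

Let $\mathcal X=[0,1]^d$ with the sup norm $\|\cdot\|$, and let $B(x,s)=\{y\in\mathcal X:\|y-x\|\le s\}$. The horizon $T\ge2$ and the radius $h\in[0,1]$ are known. We use the uniformly Lipschitz model of Kleinberg et al. (2019).

**Assumption 1.** The functions $f_1,f_2,\dots$ are i.i.d. from an unknown law $P$ on $1$-Lipschitz functions $\mathcal X\to[0,1]$.

We call $P$ an instance, and write $f=\mathbb Ef_t$, $f^\star=\max f$ and $\mathcal X_r=\{\Delta\le r\}$. After playing $x_t$, the learner observes, at each point of $B(x_t,h)$, the value of $f_t$ and those directional derivatives that exist. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ unless stated otherwise.

**Certificates.** An algorithm may announce a price $p_t\ge0$ together with $x_t$, before seeing the feedback. It is *certified* if, on every instance, $\Delta(x_t)\le p_t$ for all $t\le T$ with probability at least $7/8$. Its certified regret is $\overline R_T=\mathbb E\sum_tp_t$.

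**Packing numbers and dimension.** Let $\mathcal N(Y,s)$ be the largest size of a subset of $Y$ with pairwise distances at least $s$. We write $f\in\mathcal F(d_z,A)$ if $\mathcal N(\mathcal X_s,s)\le As^{-d_z}$ for all $s\in(0,1]$. Every mean function belongs to $\mathcal F(d,2^d)$.

## 2 Algorithm and Instance-Dependent Bounds

### 2.1 The comparison metric

The least regret at which a point $z$ can be observed is $\Delta^h(z)=\min_{B(z,h)}\Delta$. For $r\in(0,1]$, define
$$w_r=\sqrt{1+\Delta^h/r},\qquad D_r(x,y)=\inf_\gamma\int_\gamma w_r\,d\ell .$$
The infimum is over polygonal paths in $\mathcal X$ from $x$ to $y$, and $d\ell$ is sup-norm arc length. Let $N_r(\delta)$ be the largest size of a subset of $\mathcal X_r$ with pairwise $D_r$-distances at least $\delta$.

**Definition 1.** The cost of scale $r$ is
$$\Gamma_f(r)=\frac1r\Big[\operatorname{diam}(\mathcal X_r)^2+\sup_{r\vee h\le\delta\le1}\delta^2\big(N_r(\delta)-1\big)\Big],$$
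where the diameter is taken in the norm. The complexity of $f$ is
$$\Psi_T(f)=\sup_{0<r\le1}\Psi_T(f,r),\qquad \Psi_T(f,r)=\min\{Tr,\Gamma_f(r)\}.$$

To see where the metric comes from, suppose we sample derivatives along a path, $n(z)$ times per unit length. Their integral has variance at most $\int1/n$ and costs about $\int n(\Delta^h+r)$. By Cauchy–Schwarz, the best allocation reaches accuracy $r$ at cost $D_r(x,y)^2/r$. Comparing values directly costs $1/r$, which is why $\delta$ stops at $1$.

### 2.2 Algorithm

The algorithm, *Geodesic Elimination by COmparisons* (GECO), learns the metric from its earlier eliminations. It then compares the surviving actions along a tree of geodesics.

**Algorithm 1 (GECO).** Set $A_0=\mathcal X$. For $k=0,1,\dots$, until the horizon is reached, put
$$r=r_k=2^{-k},\qquad m=r/16,\qquad \Lambda=\Lambda_k=8(k+6)\log\big(2^{(k+4)(d+1)}T\big).$$

1. *Metric.* Let $U(x)=\min\{r_j:j\le k,\ x\in A_j\}$ and $U^h(z)=\min_{B(z,h)}U$. Partition $\mathcal X$ into dyadic cubes of side $m$, and join centres that are at distance $m$. Give an edge $e=\{u,v\}$ the length $m\hat w_e$, where $\hat w_e=\sqrt{\max\{U^h(u),U^h(v)\}/r}$. Let $\hat D$ be the graph distance, and let $S$ be the set of centres in $A_k$.
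2. *Tree.* Let $j^*$ be the least $j\ge0$ with $2^{-j}\le h\vee m$. Pick a root $o\in S$ and put $V_{-1}=\{o\}$. For $j=0,\dots,j^*$, extend $V_{j-1}$ to a maximal set $V_j\subseteq S$ with pairwise $\hat D$-distances at least $2^{-j}$. The parent of $x\in V_j\setminus V_{j-1}$ is a $\hat D$-nearest point of $V_{j-1}$. Points of $S\setminus V_{j^*}$ are called *leaves*, and the parent of a leaf is a $\hat D$-nearest point of $V_{j^*}$.
3. *Budget.* Compute the total price $\Pi_k$ of Algorithm 2. If $r\le1/T$ or $\Pi_k>Tr$, play $o$ at price $r$ in all remaining rounds.
4. *Elimination.* Otherwise run Algorithm 2. For $x\in S$, let $\hat f(x)$ be the sum of the estimates on the links from $x$ to $o$. Extend $\hat f$ to be constant on each cube, and set $A_{k+1}=\{x\in A_k:\max\hat f-\hat f(x)\le3r/8\}$.

**Algorithm 2 (comparisons).** For each $x\in S\setminus\{o\}$ with parent $x'$, estimate $f(x)-f(x')$ as follows.

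- *By values, if $x\in V_0$.* Play $x$ and $o$ each $\lceil\Lambda/m^2\rceil$ times at price $r$, and subtract the averages.
- *Along a geodesic, if $x\in V_{j^*}\setminus V_0$.* Take a shortest graph path from $x'$ to $x$, of length $W$. Probe each of its edges $e=(u,v)$ exactly $n_e=\lceil\Lambda W/(m\hat w_e)\rceil$ times at price $2r\hat w_e^2$, and add the edge averages. A probe picks $y\in B(u,h)$ with $U(y)=U^h(u)$ and draws $z$ uniformly on $[u,v]$. It plays the coordinatewise projection of $y+z-u$ onto $\mathcal X$ and records $\partial_{v-u}f_t(z)$.
- *Within a window, if $x$ is a leaf.* Let $\beta$ be the largest norm distance from a leaf to its parent. Play each point of $V_{j^*}$ exactly $\lceil\Lambda\beta^2/m^2\rceil$ times at price $r$, sharing these rounds among the leaves. Average $f_t(x)-f_t(x')$ over the plays of $x'$.

**Lemma 1.** Suppose that at the start of phase $k$,
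$$\mathcal X_{r_j/2}\subseteq A_j\subseteq\mathcal X_{r_j}\quad\text{for all }j\le k.\tag{1}$$
Then every price in the phase bounds the gap of the action played, and $\Pi_k\le C(k+6)\Lambda_k\Gamma_f(r_k)$. The conditional probability that the phase produces a set $A_{k+1}$ violating (1) is at most $2^{-k-3}/T$.

### 2.3 Upper bound

**Theorem 1.** GECO is certified, and on every instance with mean $f$,
$$\max\{R_T,\overline R_T\}\le2+C\log^4(T)\,\Psi_T(f).$$

*Proof insight.* Level $j$ of the tree has about $N_r(2^{-j})-1$ links, each costing about $4^{-j}/r$. The budget test prevents any phase from costing more than $Tr$. The full proof is in Appendix B.

### 2.4 Matching lower bounds

**Theorem 2.** There is a constant $C_0\ge1$ with the following property. Let $f:\mathcal X\to[\frac14,\frac34]$ be $\frac12$-Lipschitz, and let $r$ satisfy $\Psi_T(f,r)\ge C_0$.

(a) There is an instance with mean exactly $f$ on which every certified algorithm has
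$$\overline R_T\ge c\,\Psi_T(f,r)/\log^2T.$$

(b) There is a finite family of instances whose means $g$ satisfy $\|g-f\|_\infty\le4r$ and $\Psi_T(g)\le C\Psi_T(f)$, such that every algorithm has, on one of them,
$$R_T\ge c\,\Psi_T(f,r)/\log^2T.$$

Both statements hold even if the learner sees $f_t$ on $B(x_t,h+r)$.

Choose $r$ with $\Psi_T(f,r)\ge\Psi_T(f)/2$. Both parts then match Theorem 1 up to logarithmic factors, unless $\Psi_T(f)<2C_0$, in which case the regret is already polylogarithmic. For $h=0$, the last sentence of the theorem shows that no local oracle improves on values and first derivatives by more than logarithmic factors.

*Proof insight.* We raise one of $N_r(\delta)$ geodesic balls by a bump that is steep only where observation is expensive. The difficulty is to hide all these bumps from a continuum of overlapping windows, using a single noise law that is itself Lipschitz. We group the windows by location and cost. Helly's property of intervals shows that a bump has a small Lipschitz constant on the union of a group. One noise coordinate can therefore hide it from the whole group. The full proof is in Appendix C.

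**Remark 1.** On a plateau of maximizers, the actual regret can be smaller than $\Psi_T(f)$. This is the effect studied by Potfer and Perchet (2026). By Theorem 2, such a gain can be neither certified nor preserved under perturbation in our model.

### 2.5 Asymptotic bounds

**Corollary 1.** Fix $d_z\in[0,d]$ and a sufficiently large $A$. As $T\to\infty$, uniformly in $h$, the minimax regret over instances with mean in $\mathcal F(d_z,A)$ is
$$\tilde\Theta\Big(\sup_{h\le s\le1,\ s>0}\min\big\{Ts,\ T^{2/3}s^{1-d_z/3},\ \sqrt{Ts^{-d_z}}\big\}\Big).$$

The supremum takes the following values.

| Regime | Rate |
|---|---|
| $h\ge T^{-1/(d_z+6)}$ | $\sqrt{Th^{-d_z}}$ |
| $h<T^{-1/(d_z+6)}$ and $d_z\le3$ | $T^{(d_z+3)/(d_z+6)}$ |
| $h<T^{-1/(d_z+6)}$ and $d_z>3$ | $T^{2/3}(h\vee T^{-1/d_z})^{1-d_z/3}$ |

Over all instances, the feedback-graph rate is thus optimal down to $h=T^{-1/(d+6)}$ and can be improved below that radius.

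## 3 Beyond Level-Set Sizes

### 3.1 Explicit forms

**Proposition 1.**

(i) If $h=1$, then $\Gamma_f(r)\asymp\operatorname{diam}(\mathcal X_r)^2/r$.

(ii) If $\Delta^h\le r$ on the convex hull of $\mathcal X_r$, as happens for quasi-concave $f$, then $\mathcal N(\mathcal X_r,\delta)\le N_r(\delta)\le\mathcal N(\mathcal X_r,\delta/\sqrt2)$.

(iii) Let $d=1$ and $\Phi(x)=\int_0^x\sqrt{1+\Delta^h/r}$. Let $W$ be the diameter of $\Phi(\mathcal X_r)$, and let $n$ be the least number of unit intervals covering it. Then $\Gamma_f(r)\asymp\min\{W^2,n\}/r$.

### 3.2 Separations

**Proposition 2.** The following examples exist among $\frac12$-Lipschitz functions with values in $[\frac14,\frac34]$.

(i) For $d=1$ and $h=0$, two functions have equal $\operatorname{vol}(\mathcal X_r)$ for every $r$, while their complexities are $O(1)$ and $\asymp T^{7/13}$.

(ii) For $d=2$ and $h=0$, two functions have maximizer sets of dimension one, and their packing numbers $\mathcal N(\mathcal X_r,s)$ agree up to constants for all $r,s$. Their complexities are $\asymp T^{1/2}$ and $\asymp T^{4/7}$.

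(iii) For $d=1$ and each $T$, some function has complexity $\asymp T^{4/7}$ at one radius and $\asymp T^{1/2}$ at twice that radius.

By (i), no integral of a function of $\Delta$ over $\mathcal X$ characterizes the regret. By (ii), the zooming dimension and the dimension of the maximizer set do not characterize it either. The proofs for this section and for Corollary 1 are in Appendix D.

## 4 Conclusion

From gradient feedback to full information, the difficulty of a Lipschitz mean function is measured by packings of its near-optimal actions in one geodesic metric. The characterization leaves logarithmic gaps and constants exponential in $d$. It also takes the least favourable noise for a given mean. Adapting to the covariance of the noise is a natural next question. Another is to treat elongated windows, such as the one-sided feedback of auctions.

## Appendix Overview

- Appendix A compares the metric with the norm at small scales.
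- Appendix B proves Lemma 1 and Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D derives the rates and examples.

Throughout, $a=r\vee h$. Note that $D_r(x,y)\ge\|x-y\|$.

## A Geometric lemma

**Lemma 2.**

(i) $\Delta^h$ has Lipschitz constant at most that of $f$, and $\Delta^h\le\Delta(x)+s$ on $B(x,h+s)$.

(ii) If $x,y\in\mathcal X_r$, $\delta\le a$ and $D_r(x,y)\ge\delta$, then $\|x-y\|\ge\delta/2$.

(iii) For $0<\theta\le1\le\kappa$, we have $N_r(\theta a)\le(5\kappa/\theta)^d\,\mathcal N(\mathcal X_r,\kappa a)$. In particular, $\Gamma_f(r)\le Cr^{-d-1}$.

(iv) For $a/256\le\delta\le1$, we have $\delta^2(N_r(\delta)-1)\le Cr\Gamma_f(r)$.

*Proof.* (i) If $y\in B(z,h)$, the projection of $y+z'-z$ onto $\mathcal X$ lies in $B(z',h)$ and within $\|z-z'\|$ of $y$. This gives the Lipschitz bound. The second claim follows because $\Delta^h\le\Delta(x)$ on $B(x,h)$.

(ii) If $\|x-y\|<\delta/2$, the segment $[x,y]$ lies in $B(x,h+r)$, where $w_r\le\sqrt3$. Then $D_r(x,y)<\delta$.

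(iii) By (ii), a set counted by $N_r(\theta a)$ is $\theta a/2$-separated in norm. Cover it by balls of radius $\kappa a$ centred on a maximal $\kappa a$-separated subset. Each ball holds at most $(1+4\kappa/\theta)^d$ of its points.

(iv) Only the case $\delta<a$ and $N_r(\delta)\ge2$ needs proof. Then $\operatorname{diam}\mathcal X_r\ge\delta/2$ by (ii). By (iii),
$$\delta^2N_r(\delta)\le C\delta^2N_r(a)\le C\big[a^2(N_r(a)-1)+\delta^2\big]\le Cr\Gamma_f(r).\qquad\square$$

## B Regret derivation

### B.1 Proof of Lemma 1

**Prices.** By (1), a point of $A_j\setminus A_{j+1}$ with $j<k$ has $r_j/4<\Delta\le r_j$, and a point of $A_k$ has $\Delta\le r$. Hence
$$\Delta\vee r\le U\le4(\Delta+r).\tag{2}$$
Plays in $S$ have gap at most $r$. A probe is played within $m$ of $y$, so its gap is at most $U^h(u)+m\le2r\hat w_e^2$.

**The learned metric.** We claim that, on grid centres,
$$\|x-y\|\le\hat D(x,y)\le8D_r(x,y).\tag{3}$$
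The first inequality holds because $\hat w_e\ge1$.

For the second, a path between distinct centres has length at least $m$. Cut it into pieces of equal length in $[m/3,m/2]$, and round their endpoints to nearest centres. Consecutive rounded points are within $3m/2$, so they are equal or adjacent. Both are within $m$ of every point $z$ of the piece. By (2) and Lemma 2(i), the corresponding edge satisfies
$$\hat w_e^2\le4(\Delta^h(z)+m+r)/r\le\tfrac{17}4w_r(z)^2.$$
Thus $m\hat w_e$ is at most $8$ times the integral of $w_r$ over the piece. Summing over the pieces proves (3).

**Total price.** For $j\le j^*$ we have $2^{-j}/8\ge a/256$. Since $V_j\subseteq\mathcal X_r$, inequality (3) and Lemma 2(iv) give
$$4^{-j}(|V_j|-1)\le Cr\Gamma_f(r).\tag{4}$$

A link at level $0$ costs at most $4\Lambda r/m^2$. A link at level $j\ge1$ has $W<2^{1-j}$, by maximality of $V_{j-1}$. Each of its edges has $m\hat w_e\le W$, so $n_e\le2\Lambda W/(m\hat w_e)$. The link therefore costs
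$$\sum_e2r\hat w_e^2n_e\le\frac{4\Lambda rW}{m}\sum_e\hat w_e=\frac{4\Lambda rW^2}{m^2}.$$
By (4), each level costs at most $C\Lambda\Gamma_f(r)$.

If there are leaves, then $m\le\beta<2^{-j^*}\le h\vee m$. Thus $\beta\le h$, and each leaf is visible from its parent. Also $\beta\le\operatorname{diam}\mathcal X_r$, so
$$|V_{j^*}|\beta^2\le4^{-j^*}(|V_{j^*}|-1)+\operatorname{diam}(\mathcal X_r)^2\le Cr\Gamma_f(r).$$
The leaves together cost at most $C\Lambda\Gamma_f(r)$. Since $j^*\le k+4$, the bound on $\Pi_k$ follows.

**Concentration.** The window of a probe contains $z$. Since $f_t$ is absolutely continuous on $[u,v]$, the recorded derivative exists almost surely, lies in $[-m,m]$, and has mean $f(v)-f(u)$.

Condition on the earlier phases. Each link estimate is unbiased, and is a sum of independent terms lying in intervals $[-c_l,c_l]$ with $\sum_lc_l^2\le m^2/\Lambda$. For value links, this follows by pairing the plays of $x$ and $o$. For leaves it is immediate. For geodesic links,
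$$\sum_e\frac{m^2}{n_e}\le\frac{m^2}{\Lambda W}\sum_em\hat w_e=\frac{m^2}{\Lambda}.$$

The chain from any $x\in S$ to $o$ has at most $k+6$ links, which use disjoint rounds. Hoeffding's inequality gives
$$\mathbb P\big(|\hat f(x)-f(x)+f(o)|>m/2\big)\le2e^{-\Lambda/(8(k+6))}.$$
A union bound over at most $2^{(k+4)d}$ centres gives failure probability at most $2^{-k-3}/T$.

Outside this event, $|\hat f-f+f(o)|\le m$ on all of $A_k$. Since $A_k$ contains the maximizers, $\max\hat f-\hat f$ is within $r/8$ of $\Delta$ on $A_k$. Hence $\mathcal X_{r/4}\subseteq A_{k+1}\subseteq\mathcal X_{r/2}$. $\square$

### B.2 Proof of Theorem 1

Condition (1) holds for $k=0$. By Lemma 1, it holds throughout with probability at least $1-1/(4T)\ge7/8$. So GECO is certified.

On this event, each executed phase has $k<\log_2T$ and price at most
$$\min\{Tr_k,\Pi_k\}\le C\log^3(T)\,\Psi_T(f).$$
The final commitment costs at most $Tr_k$. Either this is at most $1$, or $Tr_k<\Pi_k$ and the same bound applies.

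All prices and gaps are at most $2$, so the complementary event contributes at most $1/2$ to either expectation. Summing over the phases finishes the proof. $\square$

## C Proof of Theorem 2

Set $\kappa=512$ and $H=h+r\le2a$. We allow the learner to see $f_t$ on $B(x_t,H)$, which determines its original feedback. For $C_0$ large, Lemma 2(iii) gives $r\le1/40$. Also $r\ge1/T$.

### C.1 Choice of the candidates

At least one of the following holds.

- **(A)** For some $\delta\in[\kappa a,1]$, we have $N:=N_r(\delta)\ge2$ and $N\delta^2\ge cr\Gamma_f(r)$.
- **(B)** $\operatorname{diam}(\mathcal X_r)^2\ge cr\Gamma_f(r)$.

Indeed, suppose that $\operatorname{diam}(\mathcal X_r)^2<r\Gamma_f(r)/2$. Then some $\delta'\in[a,1]$ has $N_r(\delta')\ge2$ and $\delta'^2N_r(\delta')\ge r\Gamma_f(r)/4$. If $\delta'\ge\kappa a$, then (A) holds. Otherwise Lemma 2(iii) gives
$$r\Gamma_f(r)\le Ca^2\,\mathcal N(\mathcal X_r,\kappa a).$$
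If this packing number is at least $2$, then $\kappa a\le1$ and (A) holds with $\delta=\kappa a$. If it equals $1$, then (B) holds, because $\operatorname{diam}\mathcal X_r\ge a/2$ by Lemma 2(ii).

In case (A), put $(w,D)=(w_r,D_r)$. In case (B), put $w\equiv1$, let $D$ be the norm distance, and take $N=2$ and $\delta=\operatorname{diam}\mathcal X_r$. In that case $\delta^2\ge cC_0r$, so $\delta\ge\kappa r$ for $C_0$ large.

In both cases we obtain points $q_1,\dots,q_N\in\mathcal X_r$ at pairwise $D$-distance at least $\delta$, with
$$N\ge2,\qquad\kappa r\le\delta\le1,\qquad N\delta^2\ge cr\Gamma_f(r).\tag{5}$$

### C.2 Geodesic bumps

Define
$$O_i=\{D(\cdot,q_i)<\delta/4\},\qquad\phi_i=2r\big(1-4D(\cdot,q_i)/\delta\big)_+.$$
The sets $O_i$ are disjoint, and $\phi_i$ is $(8r/\delta)$-Lipschitz for $D$.

**Lemma 3.** Each $\phi_i$ is $\frac18$-Lipschitz in norm. Each ball $B(x,2H)$ meets at most $23^d$ of the sets $O_i$.

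*Proof.* Case (B) is immediate, so consider case (A).

Along a unit-speed path, $|(w^3)'|\le w/r$ almost everywhere, because $\Delta^h$ is $\frac12$-Lipschitz. Since $w(q_i)\le\sqrt2$, we get $w^3\le3+\delta/(4r)\le\delta/r$ on the closure of $O_i$. The local slope of $\phi_i$ is therefore at most $8rw/\delta\le8(r/\delta)^{2/3}\le1/8$ there, and it is zero elsewhere. Convexity of $\mathcal X$ gives the first claim.

Suppose that $O_i$ meets $B(x,2H)$. Take a path of weighted length less than $\delta/4$ from a point of the intersection to $q_i$. If its norm length is at most $8H$, set $z_i=q_i$. Otherwise its initial portion of length $8H$ contains a point $z_i$ with $w(z_i)\le\delta/(32H)$. Since $\delta\ge256H$, both cases give
$$\|z_i-x\|\le10H,\qquad D(z_i,q_i)<\delta/4,\qquad w(z_i)\le\delta/(32H).$$

Choose $y_i\in B(z_i,h)$ with $\Delta(y_i)=\Delta^h(z_i)$. By Lemma 2(i), $w\le\sqrt2\,w(z_i)$ on the box $B(y_i,H)$, which contains $z_i$. Every point of this box is thus within $D$-distance $\delta/8$ of $z_i$, and within $3\delta/8$ of $q_i$. These boxes are therefore disjoint. So the points $y_i$ are $H$-separated and lie in $B(x,11H)$, and there are at most $23^d$ of them. $\square$

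### C.3 A noise law that hides every bump

Partition $\mathcal X$ into cubes $Q$ of side $1/\lceil1/H\rceil\in[H/2,H]$, with centres $c_Q$. For $0\le j\le J=\lceil\log_4(1/r)\rceil$, let
$$E_{Q,j}=\bigcup\big\{B(x,H):x\in Q,\ \Delta(x)\le4^jr\big\}.$$
If this set is nonempty, it contains $Q$ and lies in $B(c_Q,2H)$. By Lemma 2(i), $w\le\sqrt{2+4^j}\le2^{j+1}$ on it.

**Lemma 4.** The restriction of $\phi_i$ to $E_{Q,j}$ is $\lambda_j$-Lipschitz in norm, where $\lambda_j=2^{j+5}r/\delta$.

*Proof.* Let $y$ and $y'$ lie in two boxes of the union. The boxes intersect, since both contain $Q$. In each coordinate, consider the two sides of the boxes and the interval between $y$ and $y'$. These three intervals intersect pairwise, so they have a common point.

This gives a point $z$ in both boxes with $\|y-z\|,\|z-y'\|\le\|y-y'\|$. The path through $z$ stays in $E_{Q,j}$, so $D(y,y')\le2^{j+2}\|y-y'\|$. $\square$

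Call a triple $(i,Q,j)$ *active* if $O_i$ meets $E_{Q,j}$. For an active triple, define
$$\chi_{i,Q,j}=\frac{\phi_i-\phi_i(c_Q)}{\lambda_j}\ \text{ on }E_{Q,j},\qquad\chi_{i,Q,j}=0\ \text{ outside }B(c_Q,4H).$$
The first expression is at most $2H$ in absolute value, and the two sets are at least $2H$ apart. So this function is $1$-Lipschitz. Extend it to a $1$-Lipschitz function on $\mathcal X$ by McShane's formula $\inf_y[\chi(y)+\|\cdot-y\|]$. It vanishes at $c_Q$, so $|\chi_{i,Q,j}|\le1$.

A point lies in at most $17^d$ of the closed balls $B(c_Q,4H)$. By Lemma 3, it therefore has a neighbourhood on which at most $K=(17\cdot23)^d(J+1)$ of these functions are nonzero. Define
$$\xi=\frac1{16}\Big(Z+\frac1K\sum_{\text{active}}Z_{i,Q,j}\,\chi_{i,Q,j}\Big),$$
where all coefficients are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Then $\xi$ is centred, $\frac1{16}$-Lipschitz, and bounded by $\frac18$.

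### C.4 The instances and their divergence

For part (a), let $\bar f=f$. For part (b), let
$$\bar f=\max\Big\{f,\ f^\star+r-\tfrac12\min_l\|\cdot-q_l\|\Big\}.$$
In the second case, $f\le\bar f\le f+2r$ and $\max\bar f=\bar f(q_i)=f^\star+r$.

Let $P_0$ be the law of $\bar f+\xi$. Let $P_i$ be the law of $\bar f+\xi+2\zeta\phi_i$, where $\zeta$ is an independent fair bit. These laws satisfy Assumption 1: slopes are at most $\frac12+\frac1{16}+\frac14$, and values lie in $[\frac18,\frac78+5r]$.

The mean of $P_i$ is $g_i=\bar f+\phi_i$. Write $\Delta_i$ for its gap function. Comparing with $g_i(q_i)$ gives, in both parts,
$$\Delta_i(x)\ge r+\Delta(x)\qquad\text{for }x\notin O_i.\tag{6}$$

Let $I_i(x)$ be the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_i)$ restricted to one observation on $B(x,H)$.

**Lemma 5.** For every $x$, we have $\sum_iI_i(x)\le(r+\Delta(x))/M$, where $M=c\,\delta^2/(r\log^2T)$.

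*Proof.* Let $Q$ be the cube containing $x$, and let $j\ge0$ be least with $\Delta(x)\le4^jr$. Then $B(x,H)\subseteq E_{Q,j}$ and $4^j\le4(1+\Delta(x)/r)$.

If $(i,Q,j)$ is not active, then $I_i(x)=0$. Otherwise $\phi_i=\phi_i(c_Q)+\lambda_j\chi_{i,Q,j}$ on the window. Adding $2\phi_i$ then has the same effect on the observation as shifting $Z$ by $\theta_1=32\phi_i(c_Q)\le64r$ and $Z_{i,Q,j}$ by $\theta_2=32K\lambda_j$.

Let $\nu$ and $\nu'$ be the joint densities of the coefficients before and after this shift. By data processing, and since the divergence is at most the chi-square divergence,
$$I_i(x)\le\mathrm{KL}\Big(\nu\,\Big\|\,\frac{\nu+\nu'}2\Big)\le\frac12\int\frac{(\nu-\nu')^2}{\nu+\nu'}\le\int\big(\sqrt\nu-\sqrt{\nu'}\big)^2\le\frac{\pi^2}4(\theta_1^2+\theta_2^2).$$
The last step uses subadditivity of the squared Hellinger distance over products, and the fact that the derivative of $\cos(\pi u/2)\mathbf 1_{[-1,1]}(u)$ has squared $L^2$ norm $\pi^2/4$.

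Since $\delta\le1$, we obtain $I_i(x)\le CK^2r(r+\Delta(x))/\delta^2$. Finally, $K\le C\log T$, and at most $23^d$ indices $i$ are active for $(Q,j)$. $\square$

### C.5 From information to regret

Let $b=\min\{Tr,NM/8\}$. By (5), $b\ge c\,\Psi_T(f,r)/\log^2T$. Let $\tau\le T$ be the first round at which
$$\sum_{t\le\tau}\big(r+\Delta(x_t)\big)\ge b.$$

Consider the record consisting of the learner's random seed and the feedback of rounds $t<\tau$. It determines all actions and prices up to and including round $\tau$. Let $\mathbb P_i$ be its law under $P_i$. The event $\{t<\tau\}$ is decided before the feedback of round $t$, so the chain rule and Lemma 5 give
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0\sum_{t<\tau}\sum_iI_i(x_t)\le\frac bM\le\frac N8.$$
By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac14.\tag{7}$$

Define the events
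$$F_i=\Big\{\sum_{t\le\tau}\big(r+\Delta(x_t)\big)\mathbf 1\{x_t\notin O_i\}\ge b/2\Big\}.$$
If $F_i$ fails, then $O_i$ carries more than half of the total weight. The $O_i$ are disjoint, so at most one $F_i$ fails. Hence $\frac1N\sum_i\mathbf 1_{F_i}\ge\frac12$ on every record.

*Regret.* By (7), some $i$ has $\mathbb P_i(F_i)\ge1/4$. By (6), $R_T\ge b/8$ under $P_i$. This is the bound in part (b).

*Certified regret.* Let $G=\{\sum_{t\le\tau}p_t<b/2\}$. On $F_i\cap G$, some price is invalid for $g_i$, by (6). A certified algorithm thus has $\mathbb P_i(F_i\cap G)\le1/8$. By (7),
$$\tfrac12\mathbb P_0(G)\le\frac1N\sum_i\mathbb P_0(F_i\cap G)\le\tfrac38.$$
So $\mathbb P_0(G)\le3/4$ and $\overline R_T\ge b/8$ under $P_0$. This proves part (a).

### C.6 Complexity of the alternatives

It remains to check the conditions on $g=g_i$ in part (b). We have $0\le g-f\le4r$ and $\max g=f^\star+3r$, so $\Delta-r\le\Delta_i\le\Delta+3r$. Superscripts $g$ below refer to this function.

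*Scales $r\le\rho\le1/2$.* Here $\mathcal X^g_\rho\subseteq\mathcal X_{2\rho}$ and $w^g_\rho\le2w_{2\rho}$. Hence $N^g_\rho(\delta')\le N_{2\rho}(\delta'/2)$ for every $\delta'$. Lemma 2(iv) gives $\Gamma_g(\rho)\le C\Gamma_f(2\rho)$.

*Scales $\rho>1/2$.* Lemma 2(iii) gives $\Gamma_g(\rho)\le C$.

*Scales $\rho<r$.* Write
$$\Delta_i=(f^\star+r-\bar f)+(2r-\phi_i),$$
a sum of nonnegative terms. If $\Delta_i(x)\le\rho$, the first term forces $\|x-q_l\|\le2\rho$ for some $l$, and hence $D(x,q_l)\le4r<\delta/4$. The second forces $x\in O_i$, so $l=i$. Thus $\mathcal X^g_\rho\subseteq B(q_i,2\rho)$. On this box $w^g_\rho\le\sqrt3$, so $N^g_\rho(\delta')\le C$ for $\delta'\ge\rho$, and $N^g_\rho(\delta')=1$ for $\delta'>8\rho$. Hence $\Gamma_g(\rho)\le C\rho$.

Together these give $\Psi_T(g)\le C(1+\Psi_T(f))\le C\Psi_T(f)$. $\square$

## D Rates and examples

For a nonempty compact set $Y\subseteq\mathcal X$, write $f_Y=\frac34-\frac12\operatorname{dist}(\cdot,Y)$.

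**Lemma 6.** Suppose that $Y$ consists of $n\ge2$ nonempty pieces at mutual distance at least $4s$, where $s\ge r\vee h$. Then
$$\Gamma_{f_Y}(r)\ge\frac n{32}\min\Big\{\frac1r,\frac{s^3}{r^2}\Big\}.$$

*Proof.* A path from a piece $Y_1$ to another piece spends length at least $s/2$ in the shell $\{3s/2\le\operatorname{dist}(\cdot,Y_1)\le2s\}$. In this shell $\Delta^h\ge s/4$. Distinct pieces are therefore at $D_r$-distance at least $\max\{4s,\ s^{3/2}/(4\sqrt r)\}$. In Definition 1, take $\delta$ to be the minimum of this number and $1$. $\square$

### D.1 Proof of Corollary 1

Write $\omega(s)$ for the minimum in the statement. Constants here may depend on $A$.

*Upper bound.* Fix $r$ and $\delta\in[a,1]$, and put $s'=(\delta^2r)^{1/3}\ge r$. If $x,y\in\mathcal X_r$ and $\|x-y\|<s'/2$, the straight segment gives $D_r(x,y)\le(s'/2)\sqrt{3s'/r}<\delta$. With $s=a\vee s'$, this fact and Lemma 2(ii) yield
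$$N_r(\delta)\le\mathcal N(\mathcal X_s,s/2)\le Cs^{-d_z}.$$
Also $\delta^2\le\min\{1,s^3/r\}$. Using $r\le s$ and geometric means,
$$\min\Big\{Tr,\frac{\delta^2N_r(\delta)}r\Big\}\le C\min\Big\{Tr,\frac{s^{-d_z}}r,\frac{s^{3-d_z}}{r^2}\Big\}\le C\omega(s).$$
The diameter term contributes at most $\min\{Tr,1/r\}\le\sqrt T=\omega(1)$. Theorem 1 gives the upper bound.

*Lower bound.* Let $h\le s\le1/4$. Take $n=1+\lfloor(4s)^{-d_z/d}\rfloor$ and $Y=\{0,4s,\dots,4s(n-1)\}^d$. For $f_Y$, the number $\mathcal N(\mathcal X_u,u)$ is at most $Cn^d$ when $u\le s$, and at most $C(1+(sn/u)^d)$ when $u\ge s$. Both are at most $Cu^{-d_z}$, with constants independent of $A$.

Lemma 6 with $r=\omega(s)/T\le s$ gives $\Psi_T(f_Y)\ge c\,\omega(s)$. For $s>1/4$ we have $\omega(s)\le C\sqrt T$. In that case take $Y=\{0,1\}^d$, whose diameter term gives $\Psi_T(f_Y)\ge\sqrt T$.

Now apply Theorem 2(b) at a nearly maximizing $s$. The level-set inclusions in C.6 show that the alternatives lie in $\mathcal F(d_z,A)$ once $A$ is large enough. $\square$

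### D.2 Proof of Proposition 1

(i) Here $D_r$ is the norm distance and $\delta=1$. We have $N_r(1)\le2^d$, and $N_r(1)\ge2$ only if $\operatorname{diam}\mathcal X_r=1$.

(ii) On segments between points of $\mathcal X_r$, we have $1\le w_r\le\sqrt2$.

(iii) Here $D_r(x,y)=|\Phi(x)-\Phi(y)|$. If $N_r(\delta)\ge2$, then $\delta^2(N_r(\delta)-1)\le\delta W\le W^2$. Also $\delta^2N_r(\delta)\le\delta^2n(1+1/\delta)\le2n$ and $\operatorname{diam}\mathcal X_r\le W\wedge1$. This gives the upper bound.

For the lower bound, if $W\ge1$, use $N_r(1)\ge\max\{2,n/2\}$. If $a\le W<1$, take $\delta=W$. If $W<a$, Lemma 2(ii) gives $\operatorname{diam}\mathcal X_r\ge W/2$. $\square$

### D.3 Proof of Proposition 2

Let $\mathcal C$ be the Cantor set obtained by repeatedly removing middle halves. Its generation $k$ has $2^k$ pieces at mutual distance at least $2\cdot4^{-k}$.

(i) Apply Lemma 6 to $f_{\mathcal C}$ with $s=4^{-k}/2\asymp T^{-2/13}$ and $r=s^3$. This gives $\Psi_T\ge cT^{7/13}$. The upper bound in D.1 with $d_z=1/2$ gives the reverse inequality.

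Let $v(r)=\operatorname{vol}\{\operatorname{dist}(\cdot,\mathcal C)\le2r\}$, so that $v(r)\le C\sqrt r$. This function is continuous and maps $[0,\frac18]$ onto $[0,1]$. The central gap alone gives $v(r')-v(r)\ge4(r'-r)$ for $r\le r'\le\frac18$. Hence $\frac34-v^{-1}$ is $\frac14$-Lipschitz. Its level sets are $[0,v(r)]$, so they have the same volumes as those of $f_{\mathcal C}$. Proposition 1(iii) bounds its cost at every scale by $Cv(r)^2/r\le C$.

(ii) Take $Y=[0,1]\times\{0\}$ and $Y'=\mathcal C\times\mathcal C$. For both $f_Y$ and $f_{Y'}$, the number $\mathcal N(\mathcal X_r,s)$ is of order $1/s$ when $r\le s\le1$, and of order $r/s^2$ when $s\le r$.

For $f_Y$, Proposition 1(ii) gives $\Gamma(r)\asymp1/r$, so $\Psi_T\asymp\sqrt T$. For $f_{Y'}$, apply Lemma 6 with $4^k$ pieces, $s=4^{-k}/2\asymp T^{-1/7}$ and $r=s^3$. This gives $\Psi_T\ge cT^{4/7}$, and D.1 with $d_z=1$ matches it.

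(iii) Let $n=\lceil T^{1/7}\rceil$ and $Y=\{0,1/n,\dots,1\}$. For $h=s=1/(4n)$, Lemma 6 with $r=s^3$ and the upper bound in D.1 give $\Psi_T(f_Y)\asymp T^{4/7}$. For $h=1/(2n)$, we have $\Delta^h\equiv0$. Proposition 1(iii) then gives $\Gamma(r)\asymp1/r$, so $\Psi_T(f_Y)\asymp\sqrt T$. $\square$
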